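# Stability Limits of Cyclical Step-Sizes for Non-Convex Optimization with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Plain SGD is safe under every step-size schedule that stays in a band $[m,M]$ below $1/L$. We ask how much curvature a *given* cyclical schedule tolerates once momentum $\beta$ is added. For every periodic schedule we find the exact answer as $\beta\to1$. The method converges on all $L$-smooth non-convex functions when $L\mathcal D<1$ and fails on some when $L\mathcal D>1$, where $\mathcal D$ is an explicit discrepancy of the cumulative step-size. For cosine annealing with warm restarts of period $P$, we show that the largest safe $L$ satisfies
$$\frac1L\asymp M+(M-m)\min\Big\{P,\ \frac{1-m/M}{1-\beta}\Big\},$$
with absolute constants, for all parameter values. Long periods therefore do not make restarts safer. Triangular step-sizes do become safe beyond a critical period, which we identify. The counterexamples are noiseless and have dimension at most two. We also give a convergence rate for stochastic momentum under non-monotonic step-sizes that needs no bound on gradients or function values.

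## 1 Introduction

Neural networks are often trained by combining stochastic gradient descent with momentum (SGDM) [15] and a cyclical step-size, such as cosine annealing with warm restarts [12] or the triangular policy [16]. The bandwidth framework [17, 19] analyzes such schedules by retaining only the constraint
$$m\,\delta(t)\le\eta_t\le M\,\delta(t)$$
for a boundary function $\delta$. For plain SGD this works well, since the descent lemma treats each step separately.

With momentum, the order of the steps matters. Wang and Johansson [17] analyze SGDM for step-sizes below $1/L$ that decrease within each stage and may jump up between stages. Their analysis leaves out the triangular policy, and it assumes that the function values stay bounded. This raises the following question.

> Given one cyclical schedule, what is the largest $L$ for which momentum converges on every $L$-smooth function?

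The answer comes from a mismatch between two averages. The momentum buffer averages gradients *per iteration*, whereas the loss integrates them *per unit distance*. If the short steps land on downhill slopes and the long steps cross uphill ones, the buffer reports descent while the loss rises. We determine when a smooth function can sustain this indefinitely.

### 1.1 Contributions

- For every periodic schedule, we determine the exact limit of the stability threshold as $\beta\to1$ (Theorem 4.1). Quadratic objectives do not detect this threshold.
- For cosine and linear restarts, we determine the threshold up to absolute constants for all $m,M,P,\beta$ (Theorem 4.2). With a long period, these schedules are within a constant factor of the least stable schedule in their band. Divergence already occurs for $\beta=0.9$ and $M=1/L$ (Proposition 4.3).
- For triangular step-sizes, we find the critical period $(M/m-1)/(1-\beta)$ and the order of the threshold on both sides of it (Theorem 4.4).
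- We give a stability condition for arbitrary schedules, together with a non-asymptotic rate for SGDM (Theorem 3.2).

### 1.2 Related Work

**Momentum with varying step-sizes.** Multi-stage and slowly changing parameters are analyzed in [2, 11]. The guarantees we know for abrupt increases restrict either the size of the steps or the size of the increases. Guo et al. [6] allow arbitrary, even adaptive, steps in a band. In our notation they require $LM\le\frac12(1-\beta)\sqrt{m/M}$. Wang and Johansson [18] prove boundedness on dissipative functions for steps of order at most $(1-\beta)^2/L$. Kondo and Iiduka [9] allow larger steps if $\eta_{t+1}/\eta_t\le c<\beta^{-2}$. These conditions are only sufficient. We know of no matching necessary condition for a given cyclical schedule on non-convex functions.

**Counterexamples for momentum.** Cyclical heavy-ball steps on quadratics are studied in [4]. With constant parameters, heavy ball can cycle on strongly convex functions [5, 10]; see [7, 13] for recent sharp results in that setting. We borrow the use of rotationally symmetric planar cycles from Goujaud, Taylor and Dieuleveut [5]. Building a one-dimensional objective along a prescribed trajectory is also an established device [14].

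**Organization.** Section 2 defines the threshold, Section 3 gives the convergence guarantees, and Section 4 treats cyclical schedules. The proofs are in the appendices.

## 2 Problem Set-Up

Let $\beta\in(0,1)$ and $\gamma=1-\beta$. We study the momentum scheme of [17],
$$v_{t+1}=\beta v_t+\gamma g_t,\qquad x_{t+1}=x_t-\eta_tv_{t+1},\qquad t\ge1. \tag{1}$$
The schedule is deterministic and lies in a fixed band, $0<m\le\eta_t\le M$. We write $J=M-m$ and $G_t=\nabla f(x_t)$.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^*=\inf f>-\infty$.

**Assumption 2.** Conditionally on the past, $\mathbb E_t\,g_t=G_t$ and $\sigma_t^2:=\mathbb E_t\|g_t-G_t\|^2\le\sigma^2$.

A schedule is **$L$-stable** if the noiseless iteration has $G_t\to0$ for every dimension, every $f$ satisfying Assumption 1, and every $(x_1,v_1)$. Its **threshold** $L_*=L_*(\eta,\beta)$ is the supremum of such $L$.

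Most of our counterexamples establish a stronger failure. We say that the schedule **diverges at $L$** if, on some coercive $L$-smooth $f:\mathbb R\to\mathbb R$ with bounded derivative, a noiseless run with $v_1=0$ has $f(x_t)\to\infty$ and $G_t\not\to0$.

We index a $P$-periodic schedule by $\mathbb Z$. We write $\bar\eta$ for its mean, and set
$$A=P\bar\eta,\qquad A_0=0,\qquad A_{t+1}=A_t+\eta_t,\qquad S_t=A_t-t\bar\eta-s_0,$$
where the constant $s_0$ gives the periodic sequence $S$ mean zero.

## 3 Non-asymptotic Convergence of SGDM Under Non-Monotonic Step-Sizes

We compare $\eta$ with a more regular schedule $w$ whose cumulative sum is ahead of that of $\eta$ by $r_t$.

**Lemma 3.1.** *Suppose Assumptions 1 and 2 hold. For any real sequence $(r_t)_{t\ge0}$, put $w_t=\eta_t+r_t-r_{t-1}$ and*
$$W_t=f(x_t)-f^*-r_{t-1}\langle G_t,v_t\rangle+\frac{\beta^2w_t+\gamma r_{t-1}}{2\gamma}\|v_t\|^2,$$
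$$b_t=\eta_t+\frac\beta\gamma(w_t-\beta w_{t+1})-2L\int_{r_t}^{r_t+\eta_t}|y|\,dy.$$
*Then $W_t\ge\frac12(\beta^2w_t/\gamma+r_{t-1}-Lr_{t-1}^2)\|v_t\|^2$, and*
$$\begin{aligned}\mathbb E_tW_{t+1}-W_t\le{}&-\frac{b_t}2\,\mathbb E_t\|v_{t+1}\|^2-\frac{\gamma w_t}2\|G_t\|^2\\&-\gamma\Big(1-\frac\gamma2\Big)r_{t-1}\|G_t-v_t\|^2+\frac\gamma2(w_t+\gamma r_{t-1})\sigma_t^2.\end{aligned} \tag{2}$$

Cross terms $\langle G_t,v_t\rangle$ are familiar in Lyapunov functions for momentum [3]. Here the coefficient follows the cumulative step-size, which lets it absorb jumps. For $r\equiv0$, the condition $b_t>0$ reduces to that of [9].

Call $r$ a **lead** for the schedule if $r_t\ge0$ and $0\le\beta w_{t+1}\le w_t$ for all $t$.

**Theorem 3.2.** *Suppose the schedule has a lead bounded by $\bar r$, and that $\epsilon:=1-L(M+2\bar r)>0$. Then the schedule is $L$-stable. Moreover, under Assumptions 1 and 2, with $v_1=0$, $\Delta=f(x_1)-f^*$ and $T\ge1/\gamma$,*
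$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\Big(2+\frac{4LM}{\epsilon\gamma}\Big)\frac{\Delta}{mT}+\frac{10LM^2\sigma^2}{\epsilon m}.$$

For a fixed margin $\epsilon$, the noise term has the same order as that of plain SGD in [17], with no factor of $1/(1-\beta)$. The next lemma supplies leads.

**Lemma 3.3.** *There is a lead with*

- *(a) $\bar r\le J/2+J^2/(2\gamma M)$, for every schedule in the band;*
- *(b) $\bar r\le JP/4$, if the schedule is $P$-periodic;*
- *(c) $\bar r\le2s/\gamma^2$, if $\eta_{t+1}-\eta_t\le s$ for all $t$, where $s>0$.*

**Comparison with [6, 9].** By (a), every schedule in the band is stable when $L(2M+J^2/(\gamma M))<1$. Steps of order $1/L$ may therefore jump by a relative amount of order $\sqrt{1-\beta}$. The condition in [9] permits relative jumps of order $1-\beta$, and [6] requires the steps themselves to be $O((1-\beta)/L)$. Theorem 4.2 shows that $\sqrt{1-\beta}$ is the correct order.

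## 4 Stability Limits of Cyclical Step-Sizes

### 4.1 The Exact Threshold for Large Momentum

Define the **discrepancy** of a periodic schedule by
$$\mathcal D(\eta)=\min_{c\ge0}d(c),\qquad d(c)=\frac1A\sum_{t=0}^{P-1}\int_{-\bar\eta/2}^{\bar\eta/2}|c+y-S_t|\,dy.$$

**Theorem 4.1.** *For every positive periodic schedule,*
$$\lim_{\beta\to1}L_*(\eta,\beta)=\frac1{\mathcal D(\eta)}.$$
*If $L\mathcal D>1$ and $\beta$ is close enough to $1$, then (1) has a non-stationary periodic orbit on a coercive $L$-smooth function of two variables.*

**Interpretation.** Without the constraint $c\ge0$, the minimum is a Wasserstein-1 distance on a circle of length $A$ [1]. It compares the uniform distribution on the points $A_t$ with the uniform distribution on the circle. These are the two averages from the introduction. The constraint appears because a circling trajectory can also sustain a positive average curvature.

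**Examples.** As $P\to\infty$ with $m<M$ fixed, direct integration gives the following limits.

| Schedule | $\lim\mathcal D/(JP)$ |
|---|---|
| triangular | $1/24$ |
| sine wave | $1/(2\pi^2)$ |
| cosine with restarts | $(\sqrt2-1)/\pi^2$ |
| linear decay with restarts | $1/32$ |
| linear decay with restarts, reversed in time | $1/(18\sqrt3)$ |

Thus even reversing a schedule can change its threshold.

**Quadratics do not detect the threshold.** On $f=\lambda x^2/2$ with $0<\lambda\le L$, we have $v_{t+2}=(1+\beta-\gamma\lambda\eta_t)v_{t+1}-\beta v_t$. As $\beta\to1$, the period map has determinant $\beta^P$ and trace $1+\beta^P-\gamma\lambda(PA+o(1))$. It is therefore eventually stable, however large the fixed constant $L$ is.

### 4.2 Step-Sizes with Warm Restarts

We now allow any relation between $P$ and $\beta$. Consider the periodic schedules
$$\eta_t=m+J\psi(t/P)\quad(0\le t<P),\qquad\psi(u)=\cos^2(\pi u/2)\ \text{ or }\ \psi(u)=1-u. \tag{3}$$
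These are cosine annealing [12] and the linear mode of [17], repeated in a fixed band.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that, for (3) and all $m,M,P,\beta$,*
$$c_0(M+B)\le\frac1{L_*}\le2M+B,\qquad B=J\min\Big\{P,\frac{J}{\gamma M}\Big\}.$$
*The schedule diverges at every $L$ with $1/L<c_0(M+B)$.*

For example, let $M\ge2m$ and $P\ge1/\gamma$. Then the largest safe peak step-size is of order $(1-\beta)/L$, regardless of how rare the restarts are. The effect is present at ordinary parameter values.

**Proposition 4.3.** *Let $\beta=0.9$, $M=1/L$ and $m=M/20$. Cosine annealing with restarts diverges at $L$ for every sufficiently large period $P$.*

**Remark (the boundedness assumption of [17]).** In this example the gradient is bounded, the steps are at most $1/L$, and they decrease within each stage. These properties therefore do not imply bounded function values. This does not contradict the theorems of [17], which assume such a bound.

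### 4.3 Triangular Step-Sizes

Let $P=2H$, and let $\eta_t=m+J|t|/H$ for $|t|\le H$, with $J>0$. Put
$$P_c=\frac{M/m-1}{1-\beta}.$$

**Theorem 4.4.** *Fix $\varepsilon\in(0,1)$. With constants depending only on $\varepsilon$,*
$$\frac1{L_*}\asymp\begin{cases}M,&P\ge(1+\varepsilon)P_c,\\[1mm] M+J\min\Big\{P,\dfrac1{\gamma^2P}\Big\},&P\le(1-\varepsilon)P_c.\end{cases}$$
*In both cases, the schedule diverges at all $L$ above a constant multiple of $L_*$.*

For a fixed ratio $M/m$, the threshold changes by a factor of order $1/(1-\beta)$ as the period passes from $(1-\varepsilon)P_c$ to $(1+\varepsilon)P_c$. Stability in the first case is the slow-growth regime of [9]. The second case describes what happens outside that regime.

## 5 Conclusion

Under momentum, two schedules with the same band and period can have very different thresholds. For large momentum, the threshold is the reciprocal of a discrepancy of the cumulative step-size. Long triangular cycles tolerate steps of order $1/L$, while long restart cycles in a wide band tolerate only steps of order $(1-\beta)/L$. Lemma 3.3(c) gives a repair: if $LM\le1/2$, it suffices to replace each jump by a linear ramp of more than $8LJ/(1-\beta)^2$ steps.

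Our results are worst-case statements for a fixed band. The exact constant in Theorem 4.1 is a limit at fixed period, and its periodic orbit starts with nonzero momentum. Theorems 4.2 and 4.4 hold for all $\beta$ and their counterexamples start from zero momentum, but we have not determined their best constants.

## A Proofs of the Results in Section 3

We use the descent lemma [8]: $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.

**Proof of Lemma 3.1.** The lower bound on $W_t$ follows from the descent lemma at $y=x_t-r_{t-1}v_t$ and from $f(y)\ge f^*$.

The function $\phi(a)=\langle\nabla f(x_t-av_{t+1}),v_{t+1}\rangle$ is $L\|v_{t+1}\|^2$-Lipschitz. Integration by parts gives
$$f(x_{t+1})-f(x_t)=-\int_0^{\eta_t}\phi=r_t\phi(\eta_t)-(r_t+\eta_t)\phi(0)-\int_0^{\eta_t}(r_t+\eta_t-a)\phi'(a)\,da.$$
Put $U_t=f(x_t)-r_{t-1}\langle G_t,v_t\rangle$. Since $r_t+\eta_t=r_{t-1}+w_t$,
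$$U_{t+1}-U_t\le-w_t\langle G_t,v_{t+1}\rangle-r_{t-1}\langle G_t,v_{t+1}-v_t\rangle+L\|v_{t+1}\|^2\int_{r_t}^{r_t+\eta_t}|y|\,dy.$$
Expanding squares in (1) gives
$$\mathbb E_t\langle G_t,v_{t+1}\rangle=\frac{\mathbb E_t\|v_{t+1}\|^2-\beta^2\|v_t\|^2}{2\gamma}+\frac\gamma2\big(\|G_t\|^2-\sigma_t^2\big),$$
$$\mathbb E_t\langle G_t,v_{t+1}-v_t\rangle=\frac{\mathbb E_t\|v_{t+1}\|^2-\|v_t\|^2}2+\gamma\Big(1-\frac\gamma2\Big)\|G_t-v_t\|^2-\frac{\gamma^2}2\sigma_t^2.$$
Substitute these into $\mathbb E_tW_{t+1}-W_t$. The multiples of $\|v_t\|^2$ cancel. The coefficient of $\mathbb E_t\|v_{t+1}\|^2$ is $-b_t/2$, because
$$\frac{w_t+\gamma r_{t-1}-\beta^2w_{t+1}-\gamma r_t}\gamma=\eta_t+\frac\beta\gamma(w_t-\beta w_{t+1}).\qquad\square$$

**Proof of Lemma 3.3.** For (b), take $r_t=\max S-S_{t+1}$, so that $w\equiv\bar\eta$. Over $n\le P$ steps, $S$ increases by at most
$$\min\{n(M-\bar\eta),\ (P-n)(\bar\eta-m)\}\le JP/4.$$

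For (a) and (c), plot the points $\big(\sum_{k=1}^t\beta^{-k},\sum_{k=1}^t\eta_k\big)$ for $t\ge0$. Let $r_t$ be the vertical distance from point $t$ to the least concave majorant. The slopes from any point to later points are positive and tend to zero. Hence the majorant is increasing and piecewise linear, and it touches at $t=0$ and at infinitely many later points. Its slope over step $t$ is $\beta^tw_t$, so $r$ is a lead.

If $r_t>0$, let $i<t<j$ be the neighboring contact points. Then
$$r_t=\sum_{k=0}^{t-i-1}(\beta^kw_t-\eta_{t-k})=\sum_{k=1}^{j-t}(\eta_{t+k}-\beta^{-k}w_t).$$
The first sum increases with $w_t$ and the second decreases. So for any number $w$, $r_t$ is at most the larger of the two sums with $w_t$ replaced by $w$.

For (a), take $w=(M+m)/2$. Comparing the positive terms with integrals, and using $\ln(1/\beta)\ge\gamma$, we bound the two sums by
$$\frac J2+\frac1\gamma\int_m^w\frac{u-m}u\,du\qquad\text{and}\qquad\frac1\gamma\int_w^M\frac{M-u}u\,du.$$
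Each integral is at most $(J/2)^2/w\le J^2/(2M)$.

For (c), take $w=\max\{\eta_t,2s/\gamma\}$. The second sum is nonpositive, since $\beta^{-k}w\ge w(1+k\gamma)\ge\eta_t+ks$. If $w=2s/\gamma$, the first sum is at most $2s/\gamma^2$. Otherwise it is at most $w$ times a partial sum of the terms $\beta^k-(1-k\gamma/2)_+$. By convexity of $\beta^k$, these terms are first nonpositive and then positive. Their total is at most $1/\gamma-1/\gamma=0$, so every partial sum is nonpositive. $\square$

**Proof of Theorem 3.2.** By Lemma 3.3(a), we may assume $\bar r\le M/\gamma$. Lemma 3.1 gives $W_t\ge0$ and
$$b_t\ge\eta_t\big(1-L(2r_t+\eta_t)\big)\ge\epsilon\eta_t.$$
Without noise, (2) yields $\sum_t\|v_t\|^2<\infty$. Hence $G_t=(v_{t+1}-\beta v_t)/\gamma\to0$.

With noise, put $X=\sum_{t\le2T}\eta_t\mathbb E\|v_{t+1}\|^2$. We have $W_1=\Delta$ and
$$\sum_{t\le2T}(w_t+\gamma r_{t-1})\le2MT+\bar r+2MT\le5MT.$$
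Summing (2) therefore gives
$$\epsilon X\le2\Delta+5\gamma M\sigma^2T. \tag{4}$$

Let $a_t=\mathbb E\langle G_t,v_{t+1}\rangle$. Then $a_1=\gamma\|G_1\|^2$, and smoothness gives
$$a_t\ge\gamma\mathbb E\|G_t\|^2+\beta a_{t-1}-\beta L\eta_{t-1}\mathbb E\|v_t\|^2.$$
Unrolling this recursion, and using $1-\beta^T\ge1/2$, we obtain
$$\sum_{t\le2T}\eta_ta_t\ge\frac m2\sum_{t\le T}\mathbb E\|G_t\|^2-\frac{LM\beta}\gamma X.$$
The descent lemma bounds the left side by $\Delta+LMX/2$. Hence
$$\frac m2\sum_{t\le T}\mathbb E\|G_t\|^2\le\Delta+\frac{LM}\gamma X,$$
and (4) completes the proof. $\square$

## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 4.1

In this subsection $\eta$ and $L$ are fixed, and asymptotic notation refers to $\gamma\to0$.

Define the $A$-periodic function
$$Z(a)=(t+\tfrac12)\bar\eta+s_0-a,\qquad A_t\le a<A_{t+1}.$$
On this interval, $Z$ falls with slope $-1$ from $\bar\eta/2-S_t$ to $-\bar\eta/2-S_{t+1}$. It jumps up by $\bar\eta$ at each $A_t$. For continuous $\varphi$, taking an antiderivative and shifting the index gives
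$$\int_0^A\varphi(Z)=\sum_{t=0}^{P-1}\int_{-\bar\eta/2}^{\bar\eta/2}\varphi(y-S_t)\,dy.$$
Thus $Z$ has mean zero and $d(c)=\frac1A\int_0^A|Z+c|$. Also, $\mathcal D\ge\bar\eta/4>0$.

**Stability when $L\mathcal D<1$.** Choose $c>0$ with $Ld(c)<1$. Apply Lemma 3.1 with $r_t=c-\bar\eta/2-S_{t+1}$. Then $w\equiv\bar\eta$, and $W_t\ge0$ for small $\gamma$. Over one period,
$$\frac12\sum_tb_t=A\big(1-Ld(c)\big)+O(\gamma),\qquad\sum_t\Big(\frac{w_t}2+r_{t-1}\Big)=Pc.$$
Put $Y_t=(v_t,\sqrt\gamma\,G_t)$. By (1) and smoothness, $\|Y_{t+1}-Y_t\|=O(\sqrt\gamma)\|Y_t\|$, uniformly in $f$ and in the dimension. Summing (2) over $P$ consecutive steps gives
$$W_{t+P}-W_t\le-A\big(1-Ld(c)\big)\|v_t\|^2-Pc\,\gamma\|G_t\|^2+O(\sqrt\gamma)\|Y_t\|^2.$$
For small $\gamma$, the right side is at most a negative constant times $\|Y_t\|^2$. Hence $\sum_t\|Y_t\|^2<\infty$ and $G_t\to0$.

**A periodic orbit when $L\mathcal D>1$.**

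*Step 1: a periodic profile whose sampled slopes are negative on average.* Let $c_*$ minimize $d$ on $[0,\infty)$. By optimality, the mean of $\operatorname{sign}(Z+c_*)$ is nonnegative, and it is zero if $c_*>0$. So $\omega_0=\operatorname{sign}(Z+c_*)/\mathcal D$ has nonnegative mean and satisfies $\int_0^AZ\omega_0=A$.

Mollify $\omega_0$, add a small positive constant, and rescale. This gives a smooth $A$-periodic function $\omega$ with
$$\max|\omega|<L,\qquad\mu:=\frac1A\int_0^A\omega>0,\qquad\int_0^AZ\omega=A.$$
Let $p$ be $A$-periodic with $p''=\omega-\mu$. Integration by parts on each interval $[A_t,A_{t+1}]$ gives
$$A=\int_0^AZp''=-\bar\eta\sum_{t=0}^{P-1}p'(A_t).$$
The sequence $p'(A_t)$ thus has mean $-1$. Since $S$ has mean zero, there is a real $P$-periodic sequence $y$ with
$$-(1+y_t-y_{t-1})=\mu S_t+p'(A_t). \tag{5}$$
None of these objects depends on $\gamma$.

*Step 2: the orbit.* Identify $\mathbb R^2$ with $\mathbb C$. Let $R$ be the multiple of $A/(2\pi)$ nearest to $\sqrt{\bar\eta/(\gamma\mu)}$. Put $\vartheta=\bar\eta/R$ and $\mu_\gamma=\vartheta/(\gamma R)$. Then $\vartheta\asymp\sqrt\gamma$ and $\mu_\gamma\to\mu$. Define
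$$v_{t+1}=-ie^{i\vartheta(t+1/2)}(1+\gamma y_t).$$
By (5) and $\vartheta^3/\gamma\to0$, the gradients needed to produce this buffer are
$$\widehat G_t=\frac{v_{t+1}-\beta v_t}\gamma=e^{i\vartheta t}\Big[\frac\vartheta\gamma+i\big(\mu S_t+p'(A_t)\big)+o(1)\Big]. \tag{6}$$

We seek positions $x_t=e^{i\vartheta t}X_t$ with $X$ of period $P$. The position update in (1) becomes
$$e^{i\vartheta/2}X_{t+1}-e^{-i\vartheta/2}X_t=i\eta_t(1+\gamma y_t).$$
On constant sequences, the left side is multiplication by $2i\sin(\vartheta/2)$. So the mean of $X$ is
$$\frac{\bar\eta+O(\gamma)}{2\sin(\vartheta/2)}=R+o(1).$$
On mean-zero sequences, the left side converges to the forward difference, which is invertible there. A solution therefore exists, and
$$x_t=e^{i\vartheta t}\big(R+iS_t+o(1)\big). \tag{7}$$
The number $2\pi/\vartheta$ is a multiple of $P$, so the orbit closes after one revolution. By (7),
$$|x_t|=R+o(1),\qquad R\arg x_t=A_t-s_0+o(1)\pmod{2\pi R}.$$
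In particular, for small $\gamma$ the points of one revolution are at least $m/2$ apart.

*Step 3: the objective.* In polar coordinates, set
$$f_0(\rho e^{i\phi})=\rho^2h(\phi),\qquad h(\phi)=\frac{\mu_\gamma}2+\frac{p(R\phi+s_0)}{R^2}.$$
This is well defined because $2\pi R$ is a multiple of $A$. It is $C^1$, and it is coercive for small $\gamma$. Away from the origin, its Hessian in the polar frame is
$$\begin{pmatrix}2h&h'\\h'&2h+h''\end{pmatrix}=\begin{pmatrix}\mu&0\\0&\omega(R\phi+s_0)\end{pmatrix}+o(1).$$
Hence $\nabla f_0$ is $(\max|\omega|+o(1))$-Lipschitz. By (6) and (7), uniformly in $t$,
$$\nabla f_0(x_t)=\mu_\gamma x_t+ie^{i\vartheta t}p'(A_t)+o(1)=\widehat G_t+o(1).$$

Fix a smooth cutoff $\chi$ that equals $1$ near $0$ and is supported in the ball of radius $m/5$. Summing over one revolution, let
$$f(x)=f_0(x)+\sum_t\chi(x-x_t)\big\langle\widehat G_t-\nabla f_0(x_t),\,x-x_t\big\rangle.$$
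The corrections have disjoint supports and Hessians of size $o(1)$. So $f$ is coercive and $L$-smooth for small $\gamma$. It satisfies $\nabla f(x_t)=\widehat G_t\ne0$ exactly, so $(x_t,v_t)$ is the required orbit. $\square$

### B.2 A Criterion for Divergence

For a sequence $V$, write $\mathcal TV_t=V_{t+1}-(1+\beta)V_t+\beta V_{t-1}$. Call a positive $P$-periodic sequence $V$ **$L$-admissible** if $|\mathcal TV_t|\le L\gamma\eta_tV_t$ for all $t$. Its **rise** is
$$\mathcal R(V)=\frac1{2\gamma}\sum_t(\eta_t-\eta_{t-1})V_{t-1}V_t-\frac12\sum_t\eta_tV_t(V_{t-1}+V_t), \tag{8}$$
where the sums run over one period.

**Lemma B.1.** *A periodic schedule diverges at $L$ if (i) some $L$-admissible $V$ has $\mathcal R(V)>0$, or (ii) $L\bar\eta>4$.*

*Proof.* (i) We first arrange zero initial momentum. For small $q\in(0,L\gamma m)$, the polynomial $(z-1)(z-\beta)+qz$ has roots $1>z_1>z_2>\beta$. The sequence $e_t=z_1^t-z_2^t$ satisfies $\mathcal Te=-qe$, and $e_t\ge(z_1-z_2)\beta^{t-1}$ for $t\ge1$. Put
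$$\widetilde V_t=V_t-V_0\beta^t+Ke_t.$$
Choose $K$ so large that $(L\gamma m-q)Ke_t\ge L\gamma MV_0\beta^t$ for $t\ge1$. Since $\mathcal T$ annihilates $\beta^t$, we obtain
$$\widetilde V_0=0,\qquad\widetilde V_t>0\ \text{ and }\ |\mathcal T\widetilde V_t|\le L\gamma\eta_t\widetilde V_t\quad(t\ge1).$$

Set $v_{t+1}=\widetilde V_t$, $x_1=0$, $x_{t+1}=x_t-\eta_t\widetilde V_t$ and $G_t=(\widetilde V_t-\beta\widetilde V_{t-1})/\gamma$. Then $x_t$ decreases to $-\infty$, and
$$|G_{t+1}-G_t|=|\mathcal T\widetilde V_t|/\gamma\le L|x_{t+1}-x_t|.$$
Let $f'$ interpolate the points $(x_t,G_t)$ linearly, with $f'=G_1>0$ on $[0,\infty)$. Then $f'$ is bounded and $L$-Lipschitz, and $(x_t,v_t)$ solves (1). Moreover,
$$f(x_{t+1})-f(x_t)=-\frac{\eta_t}{2\gamma}\widetilde V_t\big(\widetilde V_{t+1}+\gamma\widetilde V_t-\beta\widetilde V_{t-1}\big).$$
With $V$ in place of $\widetilde V$, these increments sum to (8) over a period. Since $\widetilde V-V$ decays exponentially,
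$$f(x_t)=t\,\mathcal R(V)/P+O(1)\to\infty.$$
The steps and $f'$ are bounded, so $f$ is coercive. Finally, $G_t\not\to0$ because $v_t\not\to0$.

(ii) Choose $L'\in(0,L)$ with $(L-L')\bar\eta>4$. Run the same construction with the $L'$-admissible sequence $V\equiv1$. On each segment $[x_{t+1},x_t]$, subtract from $f'$ the tent function of slope $L-L'$ that vanishes at both ends. The trajectory is unchanged, and the limiting rise per period becomes
$$\sum_t\Big(\frac{(L-L')\eta_t^2}4-\eta_t\Big).$$
This is positive by the Cauchy–Schwarz inequality. $\square$

The schedules in Sections 4.2 and 4.3 have $\bar\eta\ge M/2$. By (ii),
$$\text{they diverge at every }L>8/M. \tag{9}$$

### B.3 Proof of Theorem 4.2

The upper bound follows from Theorem 3.2 and Lemma 3.3(a,b).

For the lower bound, let $K\ge64$ be an absolute constant, fixed below. By (9), we may assume $B\ge KM$, which implies $P\ge64$. Both shapes in (3) have the following properties.

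1. For $1\le t<P$, we have $0\le\eta_{t-1}-\eta_t\le2J/P$, $\ \eta_{t-1}\le4\eta_t$ and $A-A_t\le P\eta_t$.
2. The decrements $\eta_{t-1}-\eta_t$ with $P/4\le t\le P/2$ sum to at least $J/5$.
3. For those $t$, we have $A/4\le A_t\le31A/32$. The lower bound holds because the steps decrease. The upper bound holds because $\eta_k\ge M/4$ for $0\le k\le2P/3$, and $A\le MP$.

Put $\theta^2=K\gamma/(MB)$, so that $\theta M\le1$. Let $\Psi$ be even and $A$-periodic, with $\Psi(0)=0$ and
$$\Psi'(a)=-\min\{\theta^2a,\ \theta,\ \theta^2(A/2-a)\},\qquad0\le a\le A/2.$$
Set $F=e^\Psi$ and $V_t=F(A_t)$. Then
$$|F''|\le2\theta^2F\ \text{ a.e.},\qquad|F'(a)|\le\min\{\theta,\ \theta^2\operatorname{dist}(a,A\mathbb Z)\}\,F(a).$$
Also, $F$ changes by a factor of at most $e$ across one step.

*Admissibility.* Taylor's formula gives
$$|\mathcal TV_t|\le\big(\gamma\eta_t+|\eta_t-\eta_{t-1}|\big)|F'(A_t)|+e\theta^2(\eta_t^2+\eta_{t-1}^2)V_t.$$
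At the restart, $F'(A_0)=0$ and $\eta_{-1}\le\eta_0$. At all other times we use property 1. In both cases,
$$|\mathcal TV_t|\le(\gamma\theta+16M\theta^2)\,\eta_tV_t.$$
Since $B\le M/\gamma$, we have $\theta\le\sqrt K/B$. So $V$ is $(17K/B)$-admissible.

*Rise.* Since $V_0=1$, the first term of (8) equals
$$\frac1{2\gamma}\sum_{t=1}^{P-1}(\eta_{t-1}-\eta_t)(V_{-1}-V_{t-1}V_t).$$
The step $\eta_{-1}$ is the smallest one, so $V_{t-1}V_t\le V_t\le V_{-1}$ for $1\le t<P$. Every summand is therefore nonnegative.

We also have $V_{-1}\ge1/e$ and $\eta_{-1}\le A/64$. For $P/4\le t\le P/2$, property 3 gives
$$\frac{V_t}{V_{-1}}\le\frac{F(A/32)}{F(A/64)}\le e^{-\min\{\xi,\xi^2\}},\qquad\xi=\frac{\theta A}{64}.$$
By property 2, the first term of (8) is at least $c_1(J/\gamma)\min\{1,\theta^2A^2\}$.

On $[0,A/2]$ we have $\Psi(a)\le\min\{0,1-\theta a\}$. Hence the subtracted term of (8) is at most
$$\sum_t\eta_tV_t\le e\int_0^AF\le C_1\min\{A,1/\theta\}.$$
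Here $c_1$ and $C_1$ are absolute constants that do not depend on $K$.

Finally, $A\ge MP/2$ and the definition of $B$ give
$$\theta^2AJ/\gamma\ge K/2,\qquad\theta J/\gamma\ge\sqrt K.$$
Use the first inequality if $\theta A\le1$ and the second otherwise. In both cases $\mathcal R(V)>0$ once $K$ is large enough. By Lemma B.1, the schedule diverges at $17K/B$, and hence at every larger $L$. $\square$

### B.4 Proof of Proposition 4.3

By scaling, take $L=1$. Define
$$u_t=1.03^t\ \ (t\le0),\qquad u_1=0.93,\qquad u_2=0.78,\qquad u_t=0.57\cdot0.7^{t-3}\ \ (t\ge3).$$
Direct substitution gives
$$\frac{|\mathcal Tu_t|}{\gamma u_t}\le\begin{cases}0.04,&t<0,\\0.97,&0\le t\le3,\\0.86,&t\ge4.\end{cases}$$
Let $V_t=\sum_{j\in\mathbb Z}u_{t-jP}$, with $P$ large.

For $0\le t\le P/5$ we have $\eta_t\ge0.9$, and $\eta_t\ge0.97$ if $t\le3$. So every translate of $u$ satisfies the admissibility inequality at such $t$, and so does their sum.

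For $P/5<t<P$, the translates with $j\le0$ contribute $O(0.7^t)=o(1.03^{t-P})$, uniformly as $P\to\infty$. Hence $|\mathcal TV_t|/(\gamma V_t)\le0.04+o(1)<m$. Thus $V$ is $1$-admissible.

As $P\to\infty$, the gradual decrements contribute $O(1/P)$ to (8), and
$$\mathcal R(V)\to\frac{0.95}{0.2}\,u_{-1}u_0-\frac{0.05}2\sum_{t<0}u_t(u_{t-1}+u_t)-\frac12\sum_{t\ge0}u_t(u_{t-1}+u_t).$$
Summing the geometric series shows that this limit exceeds $4.61-0.81-3.32>0$. Lemma B.1 applies. $\square$

### B.5 Proof of Theorem 4.4

Let $s=J/H$ be the slope, so that $s/(2\gamma)=mP_c/P$. Constants in this proof depend only on $\varepsilon$.

**Long periods.** Here $s\le2(1-\varepsilon/2)\gamma m$. Take $r\equiv0$ in Lemma 3.1. Using $2\beta^2\le1+\beta$,
$$b_t=\frac{\eta_t-\beta^2\eta_{t+1}}\gamma-L\eta_t^2\ge\eta_t\Big(\frac\varepsilon2-LM\Big).$$
As in Theorem 3.2, this gives $1/L_*\le2M/\varepsilon$. The matching lower bound is (9).

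**Short periods.** The upper bound follows from Theorem 3.2 and Lemma 3.3(b,c). For the lower bound, note that
$$J\min\{P,1/(\gamma^2P)\}\asymp s\min\{H,1/\gamma\}^2.$$
Put $n=\min\{H,\lfloor\varepsilon/(4\gamma)\rfloor\}$. If $n$ is below a constant $n_0\ge4$, the displayed quantity is $O(M)$ and (9) suffices. Otherwise $n\asymp\min\{H,1/\gamma\}$, and it remains to prove divergence at $C/(sn^2)$. The hypothesis on $P$ and the choice of $n$ give
$$\eta_n=m+sn\le\Big(1-\frac\varepsilon2\Big)\frac s{2\gamma}. \tag{10}$$

Let $u=e^\Psi$ be even and $P$-periodic, with $\Psi=0$ on $[0,n]$ and
$$\Psi'(t)=-n^{-2}\min\{t-n,\ n,\ H-t\},\qquad n\le t\le H.$$
By symmetry, the first term of (8) vanishes for $u$. Since $u_t\le\min\{1,e^{2-|t|/n}\}$ for $|t|\le H$, we get $\mathcal R(u)\ge-Cn\eta_n$.

Let $y_t=\sin^2(2\pi t/n)$ for $n/2\le t\le n$, and $y_t=0$ on the rest of the period. Consider $V=u+ay$ with $a>0$. In every term of (8) that involves $y$, we have $u_{t-1}=u_t=1$, $\eta_t-\eta_{t-1}=s$ and $\eta_t\le\eta_n$. Hence
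$$\begin{aligned}\mathcal R(V)-\mathcal R(u)\ge{}&2a\Big(\frac s{2\gamma}-\eta_n\Big)\sum_ty_t\\&+a^2\Big[\Big(\frac s{2\gamma}-\frac{\eta_n}2\Big)\sum_ty_{t-1}y_t-\frac{\eta_n}2\sum_ty_t^2\Big].\end{aligned}$$
We have $\sum_ty_{t-1}y_t=(1-O(n^{-2}))\sum_ty_t^2$. By (10), the square bracket is nonnegative if $n_0$ is large enough, and the term linear in $a$ is at least $c\,asn/\gamma$. So $\mathcal R(V)>0$ for $a=C'\gamma\eta_n/s$ with $C'$ large enough.

It remains to check admissibility. Since $\gamma\le1/n$,
$$|\mathcal Ty_t|\le C/n^2,\qquad|\mathcal Tu_t|\le Cu_t/n^2.$$
Where $\mathcal Ty_t\ne0$, we have $V_t\ge1$ and $\eta_t\ge\eta_n/4$. If $n=H$, then $u\equiv1$ and $\mathcal Tu=0$. If $n<H$, then $\mathcal Tu_t\ne0$ only for $n\le|t|\le H$, where $\gamma\eta_t\ge\gamma sn\ge cs$. In all cases,
$$|\mathcal TV_t|\le\frac{C}{sn^2}\,\gamma\eta_tV_t.$$
Lemma B.1 completes the proof. $\square$
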